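# The Best Convergence Rate over All Kernels and Bandwidth Selectors for the Hall–Watson–Cabrera Density Estimator on the Circle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the circular kernel density estimator with kernel proportional to $L(\kappa\{1-\cos\theta\})$. The function $L$ is fixed, may change sign, and satisfies $L(r)=O(r^{-2})$ and a nondegeneracy condition. The concentration $\kappa$ is chosen above a fixed threshold by an arbitrary selector. For the von Mises, wrapped normal and wrapped Cauchy densities, we prove that no such estimator attains the rate of the truncated Fourier series. The smallest possible loss is a factor $(\log\log n)^{1/2+o(1)}$, and we characterize the attainable nondecreasing factors $\ell_n$ exactly. For the von Mises and wrapped normal densities, the condition is $\sum_n 1/(n\ell_n^2\log n)<\infty$. Each attainable rate is achieved in probability by least squares cross-validation (LSCV) with a suitable smooth kernel. The results follow from a sharp criterion for how many harmonics a fixed $L$ can reproduce.

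## 1 Introduction

The standard kernel estimator of a circular density, due to [Hall et al. (1987)], involves two choices. One fixes a function $L$, and then selects a concentration parameter $\kappa$ from the data.

[Tsuruta and Sagae (2017a)] discuss both choices. Their Theorem 1, taken from [Tsuruta and Sagae (2017b)], gives the mean integrated squared error (MISE) $O(n^{-2p/(2p+1)})$ for a kernel of order $p$. For $p=2$, they obtain the relative rates $n^{-1/10}$ for the LSCV selector and $n^{-5/14}$ for the direct plug-in selector. The selectors have since been refined: [Tenreiro (2022)] attains the relative rate $n^{-1/2}$, and [Ameijeiras-Alonso (2022)] develops multistage rules. We ask how small the estimation error can become when both the kernel and the selector are the best possible.

On the real line, one fixed flat-top kernel gives the MISE $O(n^{-1}\log n)$ whenever the characteristic function decays exponentially. See [Davis (1977)], [Politis and Romano (1999)] and [Chacón et al. (2007)]. On the circle, [Tsuruta (2026)] obtains the corresponding rates with wrapped flat-top kernels, which include the truncated Fourier series. These kernels are specified through their Fourier coefficients, and not through a fixed function $L$. To our knowledge, it was not known whether the class of Hall et al. can match them.

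We prove that it cannot, even if $\kappa$ is chosen with knowledge of the true density, and we determine the loss exactly (Theorem 4). For example, the truncated Fourier series estimates a von Mises density with MISE $O(\log n/(n\log\log n))$. The best rate over all kernels of Definition 1 below and all selectors is

$$\frac{\log n}{n\,(\log\log n)^{1/2+o(1)}}.$$

A single smooth kernel attains this rate in probability with the LSCV selector.

The underlying result is deterministic (Theorem 1). Let $\kappa_j$ increase at least geometrically. A fixed kernel can reproduce the first $M_j$ harmonics at concentration $\kappa_j$, for all large $j$, if and only if $\sum_j M_j^2/\kappa_j<\infty$. This condition has the form of the shortness condition in Beurling's gap theorem and the Beurling–Malliavin theory ([Koosis (1988, 1992)]), from which we borrow the use of potential theory. One step also adapts the Cauchy integral argument behind the Ramis–Sibuya theorem ([Sibuya (1990)]). The proofs do not rely on these theorems.

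## 2 Properties of kernel density estimation

Let $\Theta_1,\dots,\Theta_n$ be independent with density $f$ on $[-\pi,\pi)$. We put

$$\hat f_\kappa(\theta):=\frac1n\sum_{s=1}^nK_\kappa(\theta-\Theta_s),\qquad \mathrm{ISE}(\kappa):=\int_{-\pi}^{\pi}(\hat f_\kappa-f)^2d\theta,\qquad \mathrm{MISE}(\kappa):=\mathrm E_f[\mathrm{ISE}(\kappa)].$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

**Definition 1. (Kernel function)** Let $L:[0,\infty)\to\mathbb R$ be measurable, and let $\mu_l(L):=\int_0^\infty L(r)r^{(l-1)/2}dr$. We call $L$ a *kernel* if $|L(r)|\le C(1+r)^{-2}$ and $\mu_0(L)\neq0$. We then set

$$K_\kappa(\theta):=\frac{L(\kappa\{1-\cos\theta\})}{C_\kappa(L)},\qquad C_\kappa(L):=\int_{-\pi}^{\pi}L(\kappa\{1-\cos\theta\})d\theta .$$

A kernel is *smooth* if it is infinitely differentiable on $[0,\infty)$, and it and all its derivatives decrease faster than every power of $r$.

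This class contains the kernels of every order considered by [Tsuruta and Sagae (2017a)]. The function $L$ never depends on $n$.

We write $R:=(2\kappa)^{1/2}$ and $R_j:=(2\kappa_j)^{1/2}$, so that $\kappa\{1-\cos\theta\}=R^2\sin^2(\theta/2)$. A change of variable gives

$$R\,C_\kappa(L)=2\int_0^{R^2}L(r)r^{-1/2}(1-r/R^2)^{-1/2}dr\longrightarrow2\mu_0(L).$$

We fix any $\kappa_0\ge1$ such that $|RC_\kappa(L)|\ge|\mu_0(L)|$ for all $\kappa\ge\kappa_0$. A *selector* is a random variable with values in $[\kappa_0,\infty)$, which may depend on $f$ as well as on the sample. Every infimum over $\kappa$ refers to this range.

Let $\rho_k(\kappa):=\int_{-\pi}^{\pi} K_\kappa(\theta)\cos(k\theta)d\theta$. Since $|K_\kappa(\theta)|\le CR(1+R|\theta|)^{-4}$, we have

$$|\rho_k(\kappa)|\le C,\qquad \sum_{k\ge1}\rho_k(\kappa)^2\le CR,\qquad |1-\rho_k(\kappa)|\le Ck^2/R^2. \tag{2.1}$$

The estimator is unbiased at the $k$th harmonic when $\rho_k(\kappa)=1$. A wrapped flat-top kernel has this property for a number of harmonics proportional to its inverse bandwidth. The following theorem shows what is possible with a fixed $L$.

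**Theorem 1.** Assume that $R_{j+1}\ge qR_j$ for some $q>1$, and let $M_j\le R_j/2$ be positive integers.

(i) If some kernel satisfies

$$\max_{k\le M_j}|1-\rho_k(\kappa_j)|\le (M_j/R_j)^{M_j} \tag{2.2}$$

for all large $j$, then $\sum_jM_j^2/\kappa_j<\infty$.

(ii) If $\sum_jM_j^2/\kappa_j<\infty$, then there is a smooth kernel such that, for all large $j$, $\rho_k(\kappa_j)=1$ for $k\le M_j$ and

$$|1-\rho_k(\kappa_j)|\le Ck\sum_{m>M_j}\frac{(4k^2/R_j)^m}{m!}\qquad\text{for all }k\ge1. \tag{2.3}$$

This kernel has $\mu_0(L)=1$ and $\mu_l(L)=0$ for every even $l\ge2$.

Part (i) is proved in Appendix A and part (ii) in Appendix B.

We now describe the densities. Let $c_k:=\mathrm E_f[e^{ik\Theta_1}]$.

**Definition 2. (Type of a density)** Let $\alpha\ge1$ and $\beta\ge0$. The density $f$ is of *type* $(\alpha,\beta)$ if

$$c\,k^\alpha\log^\beta(ek)\le-\log|c_k|\le C\,k^\alpha\log^\beta(ek)\qquad\text{for all }k\ge1.$$

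For such a density, $n\ge16$ and $x\ge1$, we put

$$N_n:=\left\{\frac{\log n}{(\log\log n)^\beta}\right\}^{1/\alpha},\qquad w(x):=\begin{cases}x\log(ex)&(\alpha,\beta)=(1,0),\\ x&\text{otherwise.}\end{cases}$$

The wrapped Cauchy, von Mises and wrapped normal densities, always taken to be nonuniform, have $|c_k|=\varrho^k$, $I_k(\tau)/I_0(\tau)$ and $\varrho^{k^2}$. Their types are $(1,0)$, $(1,1)$ and $(2,0)$, respectively.

Since $N_n^\alpha\log^\beta(eN_n)$ is of exact order $\log n$, there are constants $0<b_1<b_2$ such that $k_n:=\lfloor b_1N_n\rfloor$ and $m_n:=\lceil b_2N_n\rceil$ satisfy

$$\min_{k\le k_n}|c_k|\ge n^{-1/8},\qquad\sum_{k>m_n}|c_k|\le n^{-1} \tag{2.4}$$

for large $n$. In particular, the empirical Fourier series truncated at $m_n$ has MISE $O(N_n/n)$. This rate is our benchmark.

For a nondecreasing sequence $\ell_n\ge1$, we consider the condition

$$\sum_{n\ge16}\frac1{n\,(\log n)\,w(\ell_n)^2}<\infty. \tag{2.5}$$

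Let $\nu_j:=2^{2^j}$. The sum of $1/(n\log n)$ over $\nu_j\le n<\nu_{j+1}$ tends to $\log2$. Hence (2.5) is equivalent to $\sum_jw(\ell_{\nu_j})^{-2}<\infty$.

## 3 Bandwidth selectors

Throughout this section, $f$ is of type $(\alpha,\beta)$. We write $\rho_k=\rho_k(\kappa)$, $\hat c_k:=n^{-1}\sum_se^{ik\Theta_s}$ and $\xi_k:=\hat c_k-c_k$. Then $\mathrm E_f|\xi_k|^2\le1/n$, and Parseval's identity gives

$$\pi\,\mathrm{ISE}(\kappa)=\sum_{k\ge1}|\rho_k\hat c_k-c_k|^2=\sum_{k\ge1}|\rho_k\xi_k-(1-\rho_k)c_k|^2. \tag{3.1}$$

Let $U_k:=\{n(n-1)\}^{-1}\sum_{s\ne t}\cos k(\Theta_s-\Theta_t)$, so that $|\hat c_k|^2=n^{-1}+(1-n^{-1})U_k$. Its Hoeffding decomposition is

$$U_k=|c_k|^2+2\,\mathrm{Re}(\bar c_k\xi_k)+V_k,$$

where $V_k$ is a degenerate U-statistic. For every finite set $I$ of positive integers,

$$\mathrm E_f\Big[\Big(\sum_{k\in I}V_k\Big)^2\Big]\le\frac2{n(n-1)}\mathrm E_f\Big[\Big(\sum_{k\in I}\cos k(\Theta_1-\Theta_2)\Big)^2\Big]\le\frac{2\pi\|f\|_\infty|I|}{n(n-1)}. \tag{3.2}$$

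### 3.1 Arbitrary selectors

A small ISE forces both a small concentration and an accurate reproduction of the low harmonics.

**Lemma 1.** For every kernel there are events $\Omega_n$ with $P(\Omega_n)\to1$ on which the following statements hold for all $\kappa\ge\kappa_0$:

(a) $R\le C\{N_n+n\,\mathrm{ISE}(\kappa)\}$;

(b) if $\mathrm{ISE}(\kappa)\le n^{-2/3}$, then $\max_{k\le k_n}|1-\rho_k|\le n^{-1/8}$.

*Proof.* For $m\ge m_n$, (2.4) gives

$$\sum_{m<k\le2m}|\hat c_k|^2\ge\frac{m-4}n-\Big|\sum_{m<k\le2m}V_k\Big|.$$

By (3.2), the left side is at least $m/(2n)$ except with probability $C/m$. Let $\Omega_n$ be the event that this bound holds for all $m\in\{m_n,2m_n,4m_n,\dots\}$ and that $\sum_{k\le k_n}|\xi_k|^2\le n^{-2/3}$. Then $P(\Omega_n^c)\le C/m_n+k_nn^{-1/3}\to0$.

By (2.1), there is $c_1>0$ such that $\rho_k\ge1/2$ for $k\le c_1R$. If $c_1R<2m_n$, then (a) holds. Otherwise, we choose $m$ from the above set with $2m\le c_1R<4m$. By (3.1) and (2.4),

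$$\{\pi\,\mathrm{ISE}(\kappa)\}^{1/2}\ge\tfrac12\{m/(2n)\}^{1/2}-n^{-1}\ge c(R/n)^{1/2},$$

which proves (a).

Under the assumption of (b), (3.1) gives $|(1-\rho_k)c_k|\le Cn^{-1/3}$ for $k\le k_n$. By (2.4), $|1-\rho_k|\le Cn^{-5/24}\le n^{-1/8}$ for large $n$. □

**Theorem 2.** Let $f$ be of type $(\alpha,\beta)$, and let $L$ be any kernel.

(i) It holds that $(n/N_n)\inf_\kappa\mathrm{ISE}(\kappa)\to\infty$ in probability.

(ii) If $\ell_n\ge1$ is nondecreasing and (2.5) fails, then for every $B>0$,

$$\limsup_{n\to\infty}P\Big(\inf_\kappa\mathrm{ISE}(\kappa)>B\ell_nN_n/n\Big)=1.$$

*Proof.* Both parts follow from the next claim.

*Claim.* Let $n_j\to\infty$ be sample sizes with $N_{n_{j+1}}\ge qN_{n_j}$ for some $q>1$, and let $1\le l_j\le C\log\log n_j$. Assume that, at the sample sizes $n_j$, the probability of $\inf_\kappa\mathrm{ISE}(\kappa)\le Bl_jN_{n_j}/n_j$ is bounded away from zero. Then $\sum_jw(l_j)^{-2}<\infty$.

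We may discard finitely many $j$. The event in the claim then meets $\Omega_{n_j}$. Hence Lemma 1 provides deterministic numbers $\kappa_j$ with

$$R_j\le Cl_jN_{n_j},\qquad\max_{k\le k_{n_j}}|1-\rho_k(\kappa_j)|\le n_j^{-1/8}. \tag{3.3}$$

The second bound in (2.1) now gives $R_j\ge c_2N_{n_j}$ for some $c_2>0$. Thus $\lambda_j:=R_j/(c_2N_{n_j})$ lies in $[1,Cl_j]$. The function $w(x)/x$ is nondecreasing, and $w(2x)\le4w(x)$. It is therefore enough to prove that $\sum_jw(\lambda_j)^{-2}<\infty$.

We first reduce to geometrically increasing $R_j$. Group the indices according to the interval $[2^s,2^{s+1})$ that contains $R_j$. Each group is finite. If $j^*$ is the largest index in the group of $j$, then $2\lambda_j\ge q^{j^*-j}\lambda_{j^*}$, so $w(\lambda_j)\ge q^{j^*-j}w(\lambda_{j^*})/4$. The group thus contributes at most $Cw(\lambda_{j^*})^{-2}$, and we need only keep $j^*$. We treat even and odd $s$ separately and arrange the retained $R_j$ in increasing order. Consecutive ratios are then at least $2$.

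Let $0<\eta<1/e$ be a small constant, and put $\delta_j:=\eta/w(\lambda_j)$ and $M_j:=\lfloor\delta_jR_j\rfloor$. We have $\delta_jR_j=\eta c_2N_{n_j}\lambda_j/w(\lambda_j)\to\infty$. Also $M_j\le k_{n_j}$ if $\eta c_2\le b_1$, and

$$M_j\log\frac{R_j}{M_j}\le\delta_jR_j\log\frac1{\delta_j}=\eta c_2N_{n_j}\frac{\lambda_j}{w(\lambda_j)}\log\frac{w(\lambda_j)}\eta .$$

For type $(1,0)$, the right side is at most $\eta c_2\{2+\log(1/\eta)\}\log n_j$. For the other types, it is $O(N_{n_j}\log\log\log n_j)=o(\log n_j)$. In either case it is at most $(\log n_j)/8$ for small $\eta$ and large $j$. Hence (3.3) implies (2.2), and Theorem 1(i) gives $\sum_j\delta_j^2<\infty$. This proves the claim.

If (i) failed, the claim would apply with $l_j=1$ along a sufficiently sparse subsequence, which is impossible.

Suppose that the conclusion of (ii) fails. Since $N_{\nu_{j+1}}/N_{\nu_j}\to2^{1/\alpha}$, the claim shows that $w(\ell_{\nu_j})^{-2}$ is summable over those $j$ with $\ell_{\nu_j}\le j$. The other terms are at most $j^{-2}$. Therefore (2.5) holds, which is a contradiction. □

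### 3.2 Least squares cross-validation

The LSCV selector $\hat\kappa_{\mathrm{CV}}$ minimizes

$$\mathrm{CV}(\kappa):=\int_{-\pi}^{\pi}\hat f_\kappa^2\,d\theta-\frac2{n(n-1)}\sum_{s\ne t}K_\kappa(\Theta_s-\Theta_t)$$

over $[\kappa_0,\infty)$. We put $\hat\kappa_{\mathrm{CV}}=\kappa_0$ if there is no minimizer. The following theorem is an analogue, for our setting, of the optimality theorem of [Stone (1984)]. It requires no expansion of the bias, so it applies to the kernels of Theorem 1(ii).

**Theorem 3.** Let $f$ be of type $(\alpha,\beta)$, and let $L$ be a smooth kernel. Then

$$\mathrm{ISE}(\hat\kappa_{\mathrm{CV}})\big/\inf_\kappa\mathrm{ISE}(\kappa)\xrightarrow{p}1.$$

*Proof.* Up to a constant, $\pi\mathrm{CV}(\kappa)$ equals $\sum_k(\rho_k^2|\hat c_k|^2-2\rho_kU_k)$. By (3.1),

$$\pi\{\mathrm{CV}(\kappa)-\mathrm{ISE}(\kappa)\}=Z_0+2Z_1(\kappa)-2Z_2(\kappa),$$

where $Z_0$ does not depend on $\kappa$, $Z_1:=\sum_k(1-\rho_k)\mathrm{Re}(\bar c_k\xi_k)$, and $Z_2:=\sum_k\rho_kV_k$.

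Let $s_n^2:=\sum_{k\le m_n}|\xi_k|^2=O_p(N_n/n)$. The Cauchy–Schwarz inequality, (2.4) and (3.1) give

$$|Z_1(\kappa)|\le s_n\big[\{\pi\mathrm{ISE}(\kappa)\}^{1/2}+Cs_n\big]+C/n. \tag{3.4}$$

For a smooth kernel, $|K_\kappa^{(m)}(\theta)|\le CR^{m+1}(1+R|\theta|)^{-4}$ for $m\le2$. Hence the periodic function $F(\theta):=K_\kappa(\theta)(1-e^{i\theta})$ satisfies $\int|F|\le C/R$ and $\int|F''|\le CR$. Since $\rho_k-\rho_{k+1}=\int F(\theta)e^{ik\theta}d\theta$, we obtain

$$|\rho_k-\rho_{k+1}|\le C\min(R^{-1},Rk^{-2})\le CR^{2/3}k^{-5/3}.$$

Summation by parts yields

$$|Z_2(\kappa)|\le CR^{2/3}Y_n,\qquad Y_n:=\sum_{k\ge1}k^{-5/3}\Big|\sum_{l\le k}V_l\Big|, \tag{3.5}$$

and $\mathrm E_f[Y_n]\le C/n$ by (3.2).

By (3.4), (3.5), Lemma 1(a) and Theorem 2(i),

$$\sup_\kappa\frac{|Z_1(\kappa)|+|Z_2(\kappa)|}{\mathrm{ISE}(\kappa)}\xrightarrow{p}0.$$

Thus $\mathrm{CV}(\kappa)-Z_0/\pi=\mathrm{ISE}(\kappa)\{1+o_p(1)\}$ uniformly in $\kappa$. The function $\mathrm{CV}$ is continuous, and $\mathrm{ISE}(\kappa)\to\infty$ as $\kappa\to\infty$ on $\Omega_n$. Hence a minimizer exists with probability tending to one, and the theorem follows. □

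## 4 The best convergence rate

**Theorem 4.** Let $f$ be of type $(\alpha,\beta)$, and let $\ell_n\ge1$ be nondecreasing. The following statements are equivalent.

(a) Condition (2.5) holds.

(b) Some kernel and some selector $\hat\kappa$ satisfy $\mathrm{ISE}(\hat\kappa)=O_p(\ell_nN_n/n)$.

(c) Some kernel satisfies $\inf_\kappa\mathrm{MISE}(\kappa)=O(\ell_nN_n/n)$.

(d) Some smooth kernel satisfies $\mathrm{ISE}(\hat\kappa_{\mathrm{CV}})=O_p(\ell_nN_n/n)$.

The kernel in (c) and (d) can be chosen to depend only on the numerical sequence $w(\ell_n)$.

*Proof.* Each of (c) and (d) implies (b), and (b) implies (a) by Theorem 2(ii). By Theorem 3, it remains to deduce from (a) that (c) holds for a smooth kernel.

Replacing $w(\ell_n)$ by $\min\{w(\ell_n),\log\log n\}$ preserves (2.5) and does not increase $\ell_n$. We may therefore assume that $\ell_n\le\log\log n$. Condition (2.5) also implies $\ell_n\to\infty$. For large $j$, put

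$$R_j:=2^j,\qquad M_j:=\big\lceil R_j/w(\ell_{\nu_{\lfloor j/2\rfloor}})\big\rceil .$$

Then $\sum_j(M_j/R_j)^2<\infty$. Let $L$ be the kernel of Theorem 1(ii).

Let $H:=b_2+2$. Given $n$, take the smallest $j$ with $R_j\ge H\ell_nN_n$. Then $j\le\{1+o(1)\}\log_2\log n$, so $\nu_{\lfloor j/2\rfloor}\le n$ for large $n$. It follows that

$$M_j\ge H\ell_nN_n/w(\ell_n).$$

If the type is not $(1,0)$, then $M_j\ge m_n$, and $\rho_k(\kappa_j)=1$ for all $k\le m_n$.

If the type is $(1,0)$, then $M_j\ge H\log n/\log(e\ell_n)$. For $k\le m_n$, the number $x:=4k^2/R_j$ is at most $C\ell_n^{-1}\log n$. Hence $ex/M_j\le(e\ell_n)^{-1/2}\le1/2$ for large $n$. By (2.3),

$$|1-\rho_k(\kappa_j)|\le Ck\sum_{m>M_j}(ex/M_j)^m\le Ck\,(e\ell_n)^{-M_j/2}\le Ck/n.$$

In both cases, (2.1) and (2.4) give

$$\pi\,\mathrm{MISE}(\kappa_j)\le\sum_k(1-\rho_k)^2|c_k|^2+\frac1n\sum_k\rho_k^2\le\frac C{n^2}+\frac{CR_j}n=O(\ell_nN_n/n).\qquad\square$$

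Evaluating the series (2.5) gives the following thresholds.

**Corollary 1.** Let $\ell_n=(\log\log n)^{1/2}(\log\log\log n)^\gamma$ for large $n$. The rate $\ell_nN_n/n$ is attainable, in the sense of Theorem 4, exactly as follows.

| Density | Benchmark $N_n/n$ | Attainable if and only if |
|---|---|---|
| wrapped Cauchy | $n^{-1}\log n$ | $\gamma>-1/2$ |
| von Mises | $n^{-1}\log n/\log\log n$ | $\gamma>1/2$ |
| wrapped normal | $n^{-1}(\log n)^{1/2}$ | $\gamma>1/2$ |

Moreover, one smooth kernel with the LSCV selector attains $\gamma=0$ for every density of type $(1,0)$, and $\gamma=1$ for every density of any other type.

For the last statement, we use the kernel attached to the sequence $w(\ell_n)=x_n\log(ex_n)$, where $x_n=(\log\log n)^{1/2}$.

**Corollary 2.** Let $0<\varrho<1$. For every kernel and every selector, the maximal risk $\sup_f\mathrm E_f[\mathrm{ISE}(\hat\kappa)]$ over the class $\{f:|c_k|\le\varrho^k\text{ for all }k\ge1\}$, divided by the minimax risk over that class, tends to infinity.

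*Proof.* The truncated Fourier series has maximal risk $O(n^{-1}\log n)$ over this class. The class contains a wrapped Cauchy density, to which Theorem 2(i) applies. □

## 5 Conclusion

For densities of type $(\alpha,\beta)$, we determined how far the rates $n^{-2p/(2p+1)}$ can be improved by choosing a fixed kernel $L$ and a selector. One can come within a factor $(\log\log n)^{1/2+o(1)}$ of the truncated Fourier series, and no closer. The loss is caused by the form $L(\kappa\{1-\cos\theta\})$ alone, since the LSCV selector is asymptotically as good as the best choice of $\kappa$ for every smooth kernel. The results are asymptotic, and we make no claim about the finite sample performance of the constructed kernels.

## Appendix A

We prove Theorem 1(i). We attach an analytic function to $L$ and measure its rate of exponential decay in the imaginary direction. Each condition (2.2) adds at least $c(M_j/R_j)^2$ to the square of this rate, while the rate is bounded because $L\ne0$.

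We write $y:=\mathrm{Im}\,z$ and $\mathcal H(\varrho):=\{z:y>1,\ |z-i|<\varrho\}$.

**Lemma A.1.** Let $v\ge0$ be superharmonic on $\mathcal H(\varrho)$. Let $h:=\mathrm{Im}\,z_0\ge2$ and $|z_0-i|\le0.6\varrho$. If $v\ge\lambda>0$ on the disc $|z-z_0|\le h/4$, then $v(z)\ge c\lambda h(y-1)/\varrho^2$ on $\mathcal H(\varrho/4)$, where $c$ is an absolute constant.

*Proof.* The disc lies in $\mathcal H(\varrho)$. Let $\Gamma$ be the Green function of $\mathcal H(\varrho)$ with pole $z_0$. Comparison with the half-plane $y>1$ gives $\Gamma\le\log9$ on the boundary of the disc. By the minimum principle, $v\ge\lambda\min(1,\Gamma/\log9)$.

Put $s=(z-i)/\varrho$. The map $\psi=s/(1+s^2)$ takes $\mathcal H(\varrho)$ conformally onto the upper half-plane. For $|s|\le0.6$, it satisfies $|\psi|\le1$ and $\mathrm{Im}\,\psi\ge(\mathrm{Im}\,s)/3$. Therefore, on $\mathcal H(\varrho/4)$,

$$\Gamma(z)=\frac12\log\Big(1+\frac{4\,\mathrm{Im}\,\psi(z)\,\mathrm{Im}\,\psi(z_0)}{|\psi(z)-\psi(z_0)|^2}\Big)\ge\frac{c\,h(y-1)}{\varrho^2}.$$

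Since $h(y-1)\le\varrho^2$ there, the lemma follows. □

*Proof of Theorem 1(i).* Put $\delta_j:=M_j/R_j$ and $X_j:=R_j^2$. The indices with $M_j<R_j^{1/2}$ contribute a finite amount to $\sum_j\delta_j^2$, and we discard them. By splitting the sequence into finitely many subsequences, we may assume that it is infinite and that $R_{j+1}\ge4R_j$. We also discard finitely many initial terms when needed. When $j$ is fixed, we omit it from $\kappa,R,X,M,\delta$.

**Step 1: moments of the Abel transform.** Let

$$A(x):=\int_0^xL(r)r^{1/2}(x-r)^{-1/2}dr.$$

Splitting the integral at $x/2$ shows that $|A(x)|\le C(1+x)^{-1/2}$. The function $A$ does not vanish almost everywhere, because $\int_0^xA(t)(x-t)^{-1/2}dt=\pi\int_0^xL(r)r^{1/2}dr$.

The cosine polynomial $t_m(\theta):=\sin^2(\theta/2)\cos^{2m+2}(\theta/2)$ has degree $m+2$. Its coefficients sum to zero, and their absolute values sum to at most one. Hence (2.2) gives $|\int K_\kappa t_m\,d\theta|\le\delta^M$ for $m\le M-2$. Fubini's theorem and the substitution $r=X\sin^2(\theta/2)$ give

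$$\int_0^XA(x)(X-x)^mdx=\tfrac12\mathrm B(\tfrac12,m+1)\,X^{m+2}C_\kappa(L)\int_{-\pi}^{\pi} K_\kappa t_m\,d\theta,$$

where the beta function is at most $2$. Consequently,

$$\Big|\int_0^XA(x)(x-X)^mdx\Big|\le CX^{m+2}\delta^M,\qquad0\le m\le M-2. \tag{A.1}$$

**Step 2: the decay rate.** For an interval $I\subset[0,\infty)$, let $G_I(\zeta):=\int_IA(x)(x-\zeta)^{-1}dx$. Then

$$G_I(z^2)=\int_{\{t\in\mathbb R:\,t^2\in I\}}\frac{\mathrm{sgn}(t)A(t^2)}{t-z}\,dt.$$

The numerator belongs to $L^2(\mathbb R)$, and multiplying $L$ by a nonzero constant does not change $K_\kappa$. By the Cauchy–Schwarz inequality, we may thus assume that, for all $I$,

$$|G_I(z^2)|\le\mathrm{dist}\big(z,\{t\in\mathbb R:t^2\in I\}\big)^{-1/2}. \tag{A.2}$$

The imaginary part of $G_{[0,\infty)}(z^2)$ is $\pi$ times the Poisson integral of a nonzero function. Hence $G_{[0,\infty)}(z_*^2)\neq0$ at some point $z_*$ with $\mathrm{Im}\,z_*>1$. Define

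$$u_J(z):=-\log|G_{[0,X_J]}(z^2)|.$$

After discarding finitely many indices, the numbers $u_J(z_*)$ are bounded, and $z_*\in\mathcal H(R_j/2)$ for all $j$. Each $u_J$ is superharmonic on $y>1$, and it is nonnegative there by (A.2). Let

$$a_j:=\sup\{a\ge0:\ \text{for some }J\ge j,\ u_J(z)\ge a(y-1)\text{ on }\mathcal H(R_j/2)\}.$$

Evaluation at $z_*$ shows that $0\le a_j\le a^*$ for a constant $a^*\ge1$. We will prove that

$$a_j^2\ge a_{j+1}^2+c\,\delta_j^2 \tag{A.3}$$

for all large $j$. Summing (A.3) then proves Theorem 1(i). We will use the identity

$$\frac1{x-\zeta}=-\sum_{m<P}\frac{(x-X)^m}{(\zeta-X)^{m+1}}+\Big(\frac{x-X}{\zeta-X}\Big)^P\frac1{x-\zeta}. \tag{A.4}$$

**Step 3: a first lower bound.** On the disc with center $R+4iR$ and radius $R$, we have $|z^2-X|\ge8X$. We apply (A.1) and (A.4) with $P=M-1$. Since $\delta\le1/2$ and $M\ge R^{1/2}$, we obtain

$$|G_{[0,X]}(z^2)|\le CX2^{-M}\le e^{-M/2}$$

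on this disc. Lemma A.1 with $v=u_j$ and $\varrho=8R$ gives $a_j\ge2c_0\delta_j$ for a constant $c_0>0$. This proves (A.3) when $a_{j+1}\le c_0\delta_j$.

In the remaining case, note that $\mathcal H(2R_j)\subset\mathcal H(R_{j+1}/2)$. It is then enough to prove the following statement, square its conclusion, and let $a\uparrow a_{j+1}$:

$$\text{If }J>j,\quad c_0\delta\le a\le a^*\quad\text{and}\quad u_J\ge a(y-1)\text{ on }\mathcal H(2R),\quad\text{then }a_j\ge a+c\,\delta^2/a. \tag{A.5}$$

In Steps 4 and 5, all constants and all lower bounds imposed on $j$ are independent of $J$ and $a$.

**Step 4: bounds on either side of $R$.** Write $G:=G_{[0,X_J]}=G_-+G_+$, where $G_-:=G_{[0,X]}$ and $G_+:=G_{[X,X_J]}$. Put

$$P:=\lfloor\eta M\rfloor,\qquad d:=2P/a.$$

For a sufficiently small constant $\eta>0$ and large $j$,

$$P\le M-1,\qquad cR^{1/2}\le d\le R/4,\qquad (eR/d)^P\delta^M\le1. \tag{A.6}$$

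Indeed, $2P/a^*\le d\le2\eta R/c_0$. Also $P\log(eR/d)\le\eta M\{\log(1/\delta)+\log(ea^*/\eta)\}$, which is at most $M\log(1/\delta)$ for small $\eta$ because $\delta\le1/2$.

For real $\zeta\ge0$ with $\zeta\ne X$, let

$$\Phi(\zeta):=\frac1{2\pi i}\oint_{|\omega|=X}\frac{G(\omega)}{\omega-\zeta}\,d\omega.$$

Fubini's theorem applies, because $\oint|x-\omega|^{-1}|d\omega|$ has only a logarithmic singularity at $x=X$. Computing residues, we find that $\Phi=G_+$ for $\zeta<X$ and $\Phi=-G_-$ for $\zeta>X$. In the same way,

$$\frac1{2\pi i}\oint_{|\omega|=X}G(\omega)(\omega-X)^md\omega=-\int_0^XA(x)(x-X)^mdx.$$

On the contour, write $\omega=z^2$ with $|z|=R$ and $y>0$, so that $|\omega-X|=2Ry$. We have $|G(\omega)|\le e^{a^*-ay}$ for $y>1$ by assumption, and $|G(\omega)|\le y^{-1/2}$ by (A.2). Since $\sup_{y>0}y^Pe^{-ay}=\{P/(ea)\}^P$ and $d\ge2e$, it follows that

$$|G(\omega)|(2y/d)^P\le Ce^{-P}.$$

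Now let $\zeta=(R\pm s)^2$ with $d\le s\le R$. Then $|\omega-\zeta|\ge|\zeta-X|\ge Rd$. We insert (A.4), with $\omega$ in place of $x$, into the definition of $\Phi$. By (A.1) and (A.6),

$$|\Phi(\zeta)|\le CX\delta^M\sum_{m<P}(R/d)^{m+1}+C(R/d)e^{-P}\le CXe^{-P}\le e^{-P/2}. \tag{A.7}$$

**Step 5: extra decay near $R$.** Let $\Sigma:=\{\tau:0<|\tau|<3,\ |\arg\tau|<3\pi/4\}$. By (A.2), the functions

$$\tau\mapsto G_-\big((R+2+d\tau)^2\big),\qquad\tau\mapsto G_+\big((R-2-d\tau)^2\big)$$

are analytic and bounded by one on $\Sigma$. By (A.7), they are bounded by $e^{-P/2}$ on $[1,2]$. The two-constants theorem bounds them by $\exp\{-P\chi(\tau)/2\}$, where $\chi$ is the harmonic measure of $[1,2]$ in $\Sigma\setminus[1,2]$.

The map $\tau\mapsto\tau^{2/3}$ takes $\Sigma\cap\{|\tau|<1\}$ onto a half-disc. On any smaller concentric half-disc, a positive harmonic function is bounded below by a multiple of the distance to the diameter. Therefore,

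$$\chi(\tau)\ge c|\tau|^{2/3}\qquad\text{for }|\tau|\le1/2,\quad|\arg\tau|\le2\pi/3.$$

Let $0<\sigma\le1/4$ and $h:=\sigma d$, and let $\Delta$ be the disc with center $R+ih$ and radius $h/4$. For large $j$ and $z\in\Delta$, both $(z-R-2)/d$ and $(R-2-z)/d$ have modulus in $[3\sigma/4,2\sigma]$ and argument in $[-2\pi/3,2\pi/3]$. Thus, on $\Delta$,

$$u_J\ge c_3\sigma^{2/3}P-\log2,\qquad a(y-1)\le\tfrac52\sigma P,$$

where $c_3>0$ is an absolute constant. We fix $\sigma$ so small that $c_3\sigma^{2/3}\ge4\sigma$.

The function $v:=u_J-a(y-1)$ is nonnegative and superharmonic on $\mathcal H(2R)$, and $v\ge\sigma P$ on $\Delta$ for large $j$. Lemma A.1 with $\varrho=2R$ gives

$$v(z)\ge\frac{cPd}{R^2}(y-1)\ge\frac{c\,\delta^2}a(y-1)\qquad\text{on }\mathcal H(R/2).$$

This proves (A.5), and hence Theorem 1(i). □

## Appendix B

We prove Theorem 1(ii). We construct an analytic function whose weighted moments vanish on the vertical rays above the points $\pm R_j$, and obtain $L$ from its values on the real line.

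We use three classical inequalities for a polynomial $p$ of degree at most $D$. With $\|p\|:=\max_{[0,D]}|p|$, they are

$$|p(u)|\le(3+4|u|/D)^D\|p\|\quad(u\in\mathbb C),\qquad\int_0^D|p(y)|^2dy\ge\frac{D\|p\|^2}{(D+1)^2}, \tag{B.1}$$

and

$$|p^{(m)}(\pm R)|\le\frac{(D^2/R)^m}{m!}\max_{[-R,R]}|p|. \tag{B.2}$$

They follow from Bernstein's growth inequality, the Legendre expansion and V. Markov's inequality, respectively.

**Step 1: an approximate solution.** Let $\mathcal X:=\{\pm R_j:j\ge j_0\}$. For $x=\pm R_j$, put $D_x:=\max(2M_j,\lceil R_j^{1/2}\rceil)$. Then $D_x\ge2$ and $\sum_xD_x^2/x^2<\infty$. We choose $j_0$ so large that

$$400(1-q^{-1})^{-2}\sum_{x\in\mathcal X}D_x^2/x^2\le1,\qquad\varepsilon:=\sum_{x\in\mathcal X}e^{-3D_x}\le\frac1{20}. \tag{B.3}$$

In particular, $D_x\le|x|\le D_x^2$. On the half-plane $\Pi:=\{z:y>-1\}$, define

$$E(z):=\exp\{-(1-iz)^{1/2}\},\qquad S_x(z):=\exp\Big\{-\frac{400\,iD_x^2}{z-x+i}\Big\},$$

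$$W:=E\prod_{j\ge j_0}S_{R_j}S_{-R_j},\qquad W_x:=W/S_x.$$

The product converges locally uniformly, since $\log(S_xS_{-x})=O(D_x^2/x^2)$ on bounded sets. All factors have modulus at most one, because

$$|E(z)|\le\exp\{-|1-iz|^{1/2}/\sqrt2\},\qquad|S_x(z)|=\exp\Big\{-\frac{400D_x^2(y+1)}{|z-x+i|^2}\Big\}.$$

Distinct points $x,x'\in\mathcal X$ satisfy $|x-x'|\ge(1-q^{-1})|x'|$. Hence (B.3) gives

$$|W(0)|\ge e^{-2},\qquad|W_x(x+iy)|\ge e^{-2D_x-(y+1)}\ge e^{-4D_x}\quad(0\le y\le D_x). \tag{B.4}$$

Fix $x\in\mathcal X$, and write $R=|x|$ and $D=D_x$. Let $v_R(z):=(1-z^2/R^2)^{-1/2}$, with the principal branch. Since $1-(x+iy)^2/R^2=y(y-2ix)/R^2$, we have

$$|\arg v_R(x+iy)|<\pi/4,\qquad|v_R(x+iy)|\le(R/y)^{1/2}\le Dy^{-1/2}\qquad(y>0). \tag{B.5}$$

Moreover, $\mathrm{Re}\,v_R(x+iy)\ge6^{-1/2}$ for $0<y\le D$.

Let $\mathcal P_x$ be the space of complex polynomials of degree at most $D$, with the norm used in (B.1). For a continuous function $g$ with $g(x+iy)=O(e^{-3y})$, define the functional $\Lambda_xg\in\mathcal P_x^*$ by

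$$(\Lambda_xg)(p):=\int_0^\infty g(x+iy)\,p(y)\,v_R(x+iy)\,dy.$$

By (B.1), $|p(y)|\le4^De^y\|p\|$ for $y\ge0$. Also $2y+400D^2/(y+1)\ge y+40D-1$. Therefore, if $|g|\le Be^{-3y}|S_x|$ on the ray above $x$, then

$$\|\Lambda_xg\|\le B\,4^DD\sqrt\pi\,e^{1-40D}\le Be^{-36D}. \tag{B.6}$$

This applies with $B=1$ to $g_0(z):=e^{3iz}W(z)$.

**Step 2: correction on one ray.** For $p\in\mathcal P_x$, let

$$g_{x,p}(z):=e^{3i(z-x)}\,W_x(z)\,\overline{W_x(2x-\bar z)}\;\frac{p(-i(z-x))}{\{1-i(z-x)/D\}^D}.$$

This function is analytic on $\Pi$. There we have $|1-i(z-x)/D|\ge1/2$, and hence $3+4|z-x|/D\le18|1-i(z-x)/D|$. By (B.1),

$$|g_{x,p}(z)|\le e^{3D}\|p\|\,e^{-3y}|W_x(z)|.$$

On the ray above $x$, the function equals $e^{-3y}|W_x(x+iy)|^2(1+y/D)^{-D}p(y)$. Let $\bar p$ be the polynomial with conjugate coefficients. By (B.5), the integrand of $(\Lambda_xg_{x,p})(\bar p)$ has nonnegative real part. We restrict the integral to $[0,D]$ and use (B.4) and (B.1) to obtain

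$$\mathrm{Re}\,(\Lambda_xg_{x,p})(\bar p)\ge6^{-1/2}2^{-D}e^{-11D}\int_0^D|p(y)|^2dy\ge e^{-14D}\|p\|^2.$$

Thus $p\mapsto\Lambda_xg_{x,p}$ is a linear bijection from $\mathcal P_x$ to $\mathcal P_x^*$, and its inverse has norm at most $e^{14D}$. We obtain a linear map $T_x$ from $\mathcal P_x^*$ to analytic functions on $\Pi$ such that

$$\Lambda_xT_x\phi=\phi,\qquad|T_x\phi(z)|\le e^{17D_x}\|\phi\|\,e^{-3y}|W_x(z)|. \tag{B.7}$$

**Step 3: correction on all rays.** Consider the Banach space of families $\phi=(\phi_x)_{x\in\mathcal X}$, with $\phi_x\in\mathcal P_x^*$ and norm $\|\phi\|_*:=\sup_xe^{20D_x}\|\phi_x\|$. By (B.7), the series $T\phi:=\sum_xT_x\phi_x$ converges locally uniformly on $\Pi$, and

$$|T\phi(z)|\le\varepsilon\|\phi\|_*e^{-3y}|E(z)|.$$

Put $(Q\phi)_x:=\Lambda_x\sum_{x'\ne x}T_{x'}\phi_{x'}$, so that $\Lambda_xT\phi=\phi_x+(Q\phi)_x$. Since $|W_{x'}|\le|S_x|$ for $x'\ne x$, (B.6) and (B.7) show that $\|Q\phi\|_*\le\varepsilon\|\phi\|_*$. Also, the family $\phi^0:=(\Lambda_xg_0)_x$ has $\|\phi^0\|_*\le1$.

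Hence $\phi:=(I+Q)^{-1}\phi^0$ exists, and $\|\phi\|_*\le2$. The function $g:=g_0-T\phi$ satisfies $\Lambda_xg=0$ for every $x$, and $|g(0)|\ge e^{-2}-1/10>0$. After division by $g(0)$, we have

$$g(0)=1,\qquad|g(z)|\le Ce^{-3y}|E(z)|\ \text{ on }\Pi,\qquad\Lambda_xg=0\ \text{ for all }x\in\mathcal X. \tag{B.8}$$

**Step 4: the kernel.** Define

$$\mathcal K(z):=\frac{g(z)-g(-z)}{2\pi iz},\qquad L(r):=\mathrm{Re}\,\mathcal K(r^{1/2}).$$

The function $\mathcal K$ is even and analytic on the strip $|y|<1$, so $L$ is infinitely differentiable on $[0,\infty)$. By (B.8) and Cauchy's estimates, $L$ and its derivatives decrease faster than every power. For even $l$,

$$\mu_l(L)=\mathrm{Re}\,\frac1{\pi i}\,\mathrm{p.v.}\!\int_{-\infty}^{\infty}g(z)z^{l-1}dz.$$

Closing the contour in the upper half-plane gives $\mu_0(L)=1$ and $\mu_l(L)=0$ for $l\ge2$. In particular, $L$ is a smooth kernel.

Let $\kappa=\kappa_j\ge\kappa_0$ with $j\ge j_0$, and substitute $z=R\sin(\theta/2)$. Then $d\theta=2R^{-1}v_R(z)dz$, and $\cos(k\theta)-1=zp_k(z)$ for an odd real polynomial $p_k$ of degree $2k-1$. Therefore,

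$$RC_\kappa(L)\{\rho_k(\kappa)-1\}=\mathrm{Re}\,\frac2{\pi i}\int_{-R}^Rg(z)p_k(z)v_R(z)\,dz.$$

We move the contour to the vertical rays above $\pm R$. This is allowed by (B.8), since the singularities at $\pm R$ have order $1/2$. We obtain

$$|1-\rho_k(\kappa)|\le C\sum_{x=\pm R}\Big|\int_0^\infty g(x+iy)\,p_k(x+iy)\,v_R(x+iy)\,dy\Big|. \tag{B.9}$$

Expand $p_k(x+iy)$ in powers of $y$. The terms of degree at most $D_x$ contribute zero, because $\Lambda_xg=0$. For $k\le M_j$ there are no other terms, and so $\rho_k(\kappa_j)=1$.

For general $k$, the inequality $1-\cos(k\theta)\le2k|\sin(\theta/2)|$ gives $|p_k|\le2k/R$ on $[-R,R]$. By (B.2), the coefficient of $y^m$ has modulus at most $(2k/R)(4k^2/R)^m/(m!)^2$. By (B.5) and (B.8),

$$\int_0^\infty|g(x+iy)v_R(x+iy)|\,y^mdy\le CR^{1/2}m!.$$

Summing over $m>D_x$ in (B.9) gives (2.3). □
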